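# The Price of Not Diagonalizing: Random Fourier Features for Quantum Models with Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree sampling builds a classical approximation of a variational quantum model from the eigenvalues of its encoding Hamiltonians. We ask how many features are needed to match it when these eigenvalues are unavailable. In input dimension $d$, with frequencies bounded by $W$ and uniform error $\epsilon$, the answer is
$$W^{\Theta\left(\sqrt{d\log(1/\epsilon)}\right)}.$$
One explicit distribution on integer frequencies attains this bound for all encodings at once. The matching lower bound holds for arbitrary features chosen without the data, even given $c\,d\log W$ arbitrary bits about the Hamiltonians. Matching Distinct sampling instead costs $2^{\Omega(d)}$ features. Finally, features adapted to unlabeled inputs match Tree sampling in mean square at cost $\exp(d^{1/3}\,\mathrm{polylog}(dW/\epsilon))$, on every data distribution.

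## Introduction

A variational quantum circuit (VQC) with Hamiltonian encoding computes a Fourier series whose frequencies are fixed by its encoding gates [2]. Landman, Thabet, Dalyac, Mhiri and Kashefi [1] proposed to replace the circuit by a linear model on a few of these frequencies, using Random Fourier Features (RFF) [3]. Their *Distinct* sampling draws uniformly from the spectrum, and their *Tree* sampling weights each frequency by its redundancy. Both start by diagonalizing the Hamiltonians. The authors point to Hamiltonians that resist diagonalization as a possible source of quantum advantage. For that case they propose *Grid* sampling, which uses only a bound on the frequencies.

How much is the diagonalization worth? A Tree kernel typically involves frequencies with $\Theta(d)$ nonzero components, so one might expect an uninformed sampler to need a grid of size $W^{\Theta(d)}$.

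We show that the true exponent is $\sqrt d$. The reason is that a Tree kernel is a product of $d$ probabilities, hence a soft AND function, and AND has approximating polynomials of degree $O(\sqrt d)$. Once redundancies are discarded, the factors can be negative and the kernel can be a parity. The table gives the resulting numbers of features at fixed accuracy.

| Information used to choose features | To match Tree | To match Distinct |
|---|---|---|
| The spectrum (follows from [3]) | $O(d\log(dW))$ | $O(d\log(dW))$ |
| Only $W$ | $W^{\Theta(\sqrt d)}$ | at least $2^{d-2}$ |
| $W$ and $b\le c\,d\log W$ bits on the encoding | $W^{\Theta(\sqrt d)}$ | at least $2^{d-b-2}$ |
| $W$ and unlabeled inputs (mean square error) | at most $e^{d^{1/3}\mathrm{polylog}(dW)}$ | at least $2^{d-2}$ |

Section I defines the models and Section II recalls what we need about RFF. Section III discusses earlier work, gives two sampling strategies and states the theorems. All proofs are in the appendices.

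## I. Spectral Properties of Tree and Distinct Models

### A. Definitions

Inputs lie in $\mathcal X=[0,1]^d$. The component $x_j$ is loaded by finitely many gates $\exp(-ix_jH_{j,\ell})$, and the family of Hamiltonians is called the *encoding*. Choose an eigenvalue of each $H_{j,\ell}$ independently and uniformly, with multiplicity, and let $\Lambda_j$ be the sum over $\ell$. With $\Lambda'$ an independent copy of $\Lambda$, the Tree distribution $p_{\rm tree}$ is the law of $\omega=\Lambda-\Lambda'$.

Its support is the spectrum $\Omega$, and $p_{\rm dist}$ is uniform on $\Omega$. The encoding has *bandwidth* $W$ if $\Omega\subset[-W,W]^d$. The numbers of qubits and gates are unrestricted.

A distribution $p$ on countably many frequencies defines a kernel and a class of models,
$$k_p(t)=\mathbb E_p\cos(\omega\cdot t),\qquad 
\mathcal F_p=\Big\{\sum_\omega\sqrt{p(\omega)}\,(a_\omega\cos\omega\cdot x+b_\omega\sin\omega\cdot x):\sum_\omega (a_\omega^2+b_\omega^2)\le1\Big\}.$$
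The class contains every translate $k_p(\cdot-y)$. For a real signed measure $\nu$ on $\mathcal X$, set
$$\|\nu\|_p^2=\iint k_p(x-y)\,d\nu(x)\,d\nu(y)=\sum_\omega p(\omega)|\hat\nu(\omega)|^2 .$$
By Cauchy–Schwarz,
$$\sup_{f\in\mathcal F_p}\int f\,d\nu=\|\nu\|_p. \tag{1}$$
Logarithms are natural, and $c,C$ denote positive absolute constants.

### B. Tree models contain what Tree sampling learns

Ridge regression with kernel $k_p$, labels in $[-1,1]$ and regularization $\lambda$ returns an element of $\lambda^{-1/2}\mathcal F_p$. The class also captures what RFF can fit with bounded weights. For frequencies $\omega_1,\dots,\omega_D$, write
$$\tilde\phi(x)=D^{-1/2}(\cos\omega_i\cdot x,\ \sin\omega_i\cdot x)_{i\le D}.$$

**Lemma 1.** *Draw any number of frequencies independently from $p$. Suppose that with probability at least $1/2$, some $w\cdot\tilde\phi$ with $\|w\|\le B$ is within $\epsilon$ of a target $g$ in $L^2(\mu)$. Then $g$ is within $\epsilon$ of $2B\mathcal F_p$ in $L^2(\mu)$.*

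We therefore say that a method *matches* Tree sampling if it approximates $\mathcal F_{\rm tree}$.

### C. Tree kernels are products of probabilities

Independence of the chosen eigenvalues gives
$$k_{\rm tree}(t)=\prod_{j=1}^dk_j(t_j),\qquad k_j(t)=\prod_\ell\left|\frac{\operatorname{tr}e^{itH_{j,\ell}}}{\dim H_{j,\ell}}\right|^2\in[0,1]. \tag{2}$$
This is also a fidelity kernel. Apply each gate to its own register, prepared with equal weight on all eigenvectors, to obtain $|\psi(x)\rangle$. Then $k_{\rm tree}(x-y)=|\langle\psi(x)|\psi(y)\rangle|^2$, and $\mathcal F_{\rm tree}$ consists of the quantum models $\langle\psi(x)|O|\psi(x)\rangle$ with $\operatorname{tr}O^2\le1$.

## II. Random Fourier Features approximate a whole class at once

Let $\tilde p$ be the empirical distribution of $D$ independent samples from $p$, so that $\mathcal F_{\tilde p}=\{w\cdot\tilde\phi:\|w\|\le1\}$. We use the following form of [3, Claim 1]. Suppose $\mathbb E_p\|\omega\|^2\le\sigma^2$ with $\sigma\ge1$, and let $\zeta,\delta\in(0,1/2]$. Then, with probability at least $1-\delta$,
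$$\sup_{[-1,1]^d}|k_p-k_{\tilde p}|\le\zeta\qquad\text{provided}\qquad D\ge \frac{Cd}{\zeta^2}\log\frac{d\sigma}{\zeta\delta}. \tag{3}$$
A standard duality argument turns such kernel estimates into approximation of models.

**Lemma 2.** *Let $\tilde p$ be any finitely supported distribution. Suppose $\|\nu\|_p^2\le\epsilon^2+A\|\nu\|_{\tilde p}^2$ for every $\nu$ of total variation at most $1$. Then every $f\in\mathcal F_p$ is uniformly within $\epsilon$ of an element of $\sqrt A\,\mathcal F_{\tilde p}$.*

Taking $A=1$ and $\zeta=\epsilon^2$ shows that $O(d\epsilon^{-4}\log(dW/\epsilon))$ features suffice when one can sample the spectrum. This is the baseline for what follows.

## III. RFF Methods without Diagonalization

### A. Related Work

Sweke et al. [4] and Sahebi et al. [5] give conditions for RFF to compete with quantum models. These require a sampling distribution aligned with the model. Sahebi et al. also ask whether distributions that depend little on the kernel can work, and they test this numerically. We know of no earlier determination of the cost of an unknown spectrum. The Grid sampling bound of [1] is discussed after Theorem 3.

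The closest mathematical results concern Boolean conjunctions, which are special cases of (2). Their approximate rank is $2^{\Theta(\sqrt d)}$, by the work of Razborov [6] and of Aaronson and Ambainis [7] on set disjointness. Klivans and Sherstov [8] drew the consequences for learning. Theorems 1 and 2 add continuous inputs, the sharp joint dependence on $d$, $W$ and $\epsilon$, a sampler of independent Fourier features with controlled weights, and robustness to advice.

Polynomial approximation of AND [9] has been applied to agnostic learning [10] and to products of positive observables in shallow circuits [11]. Our lower bound follows the plan of Sherstov's pattern matrix method [12], with a new gadget made of single Pauli gates. It uses the restriction argument of Göös et al. [13].

Theorem 4 adapts the $2^{\tilde O(d^{1/3})}$ learner for disjunctions of Diakonikolas, Kane and Ren [14]. Related arguments appear in [15, 16, 17]. The added step uses shift invariance to keep the exponent polylogarithmic in $W$.

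### B. RFF Sampling strategies

#### 1. RFF with Sparse Grid sampling

Let $g_W$ be the distribution on $\mathbb Z$ proportional to $(1+|n|/W)^{-4}$.

> **Algorithm 1: RFF with Sparse Grid Sampling**
>
> **Require:** a bandwidth $W$, a sparsity $m\le d$, a number $D$.
>
> 1. Choose a uniform set $T\subset[d]$ of size $m$.
> 2. Draw $\omega_j\sim g_W$ independently for $j\in T$. Set $\omega_j=0$ elsewhere.
> 3. Repeat steps 1 and 2 independently to obtain $D$ frequencies.
> 4. Fit a linear model on $\tilde\phi$.

#### 2. Features adapted to the inputs

Round all inputs to multiples of $1/J$. A center $y$ and a sequence of inputs $z^1,z^2,\dots$ define a *cell* as follows. Keep one list $\Delta_j$ per coordinate, initially empty. A number is *explained* by $\Delta_j$ if it is a combination of its entries with coefficients in $\{-1,0,1\}$. For each $z^i$ in turn and each $j$, append $z^i_j-y_j$ to $\Delta_j$ unless it is already explained. The cell consists of the $x$ for which fewer than $r$ of the numbers $x_j-y_j$ are unexplained.

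> **Algorithm 2: Cell Features**
>
> **Require:** unlabeled inputs, and parameters $J,r,t,m$ (Appendix E).
>
> 1. Draw a set of centers and a pool of further inputs.
> 2. Form all cells given by a center and at most $t$ pool points.
> 3. Fit a linear model on the products of a cell indicator with a discrete Fourier feature of at most $m$ rounded coordinates.

### C. Number of Samples and Approximation Error

#### 1. Tree models

Write $\kappa=\sqrt{d\log(1/\epsilon)}$.

**Theorem 1.** *Let $W\ge2$, $2^{-d}\le\epsilon\le1/8$ and $0<\delta\le1/2$. There are $m=O(\kappa)$ and $D=W^{O(\kappa)}\log(1/\delta)$ such that the features of Algorithm 1 have the following property with probability at least $1-\delta$. For every encoding of bandwidth $W$ and every $f\in\mathcal F_{\rm tree}$, there is $w$ with*
$$\sup_{x\in\mathcal X}|f(x)-w\cdot\tilde\phi(x)|\le\epsilon,\qquad\|w\|\le W^{O(\kappa)}.$$

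One draw serves all encodings. The theorem therefore also applies when the Hamiltonians are themselves trained.

For lower bounds we allow much more than RFF. A *method with $b$ bits of advice* draws a random seed and receives $b$ bits, which are an arbitrary function of the seed and the encoding. From the seed and these bits it builds a linear space $V$ of real functions, of dimension at most $N$. An element of $V$ may then be chosen with full knowledge of the target. Grid sampling and Algorithm 1 have $b=0$ and $N=2D$.

**Theorem 2.** *There are $c,W_0>0$ such that the following holds for $W\ge W_0$ and $2^{-d}\le\epsilon\le1/8$. Consider a method with $b\le c\,d\log W$ bits of advice. Suppose that for every encoding of bandwidth $W$ and every $y\in\mathcal X$, with probability at least $1/2$, some element of $V$ is uniformly within $\epsilon$ of $k_{\rm tree}(\cdot-y)$. Then*
$$N\ge W^{c\kappa}.$$
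*For $b=0$, the same bound holds if success is only required in $L^2(\mu)$, separately for each data distribution $\mu$. Encodings with one scaled Pauli gate per coordinate suffice for both statements.*

The advice could be the output of a quantum computer or of a partial diagonalization. The amount allowed is nearly optimal: for fixed $W$ and $\epsilon$, $O(d\log^2d)$ bits bring $N$ down to $O(d\log d)$ (Appendix C).

#### 2. Distinct models

**Theorem 3.** *Let $W\ge4$ and let $\mu$ be uniform on $\{0,1\}^d$. Suppose that for every encoding of bandwidth $W$, a method with $b$ bits of advice approximates $k_{\rm dist}$ within $1/8$ in $L^2(\mu)$ with probability at least $1/2$. Then*
$$N\ge2^{d-b-2}.$$
*Encodings with one two-body Ising Hamiltonian on $O(\log(2d))$ qubits per coordinate suffice.*

Since $\mu$ is fixed, unlabeled inputs do not help here. The proof of Theorem 1 with $m=d$ gives an upper bound $W^{O(d)}$, so without advice the price is $2^{\Theta(d)}$ at fixed $W$.

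Theorem 2 of [1], read with that paper's feature map, asserts that a number of Grid samples nearly linear in $d$ reproduces the trained model for any encoding. This cannot hold in general. With the single training pair $(0,1)$ and $\lambda=1$, the trained model is $k_{\rm dist}/2$, and Theorem 3 applies at accuracy $1/16$. The argument in [1] constructs some grid function close to the model, then uses the same estimate for the function returned by regression on the grid. The two need not be close, because their kernels differ.

#### 3. Tree models with unlabeled inputs

**Theorem 4.** *Let $W\ge2$, $0<\epsilon\le1/8$, and let $\mu$ be any distribution on $\mathcal X$. From $\mathrm{poly}(d,\log W,1/\epsilon)$ samples of $\mu$, Algorithm 2 builds a space $V$ with*
$$\dim V\le\exp\!\big(Cd^{1/3}\log^4(dW/\epsilon)\big).$$
*For every encoding of bandwidth $W$ and every $f\in\mathcal F_{\rm tree}$, it satisfies $\mathbb E\operatorname{dist}_{L^2(\mu)}(f,V)\le\epsilon$.*

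By the mean square part of Theorem 2, looking at the inputs thus strictly improves the exponent of $d$.

### D. Limitations

The lower bounds concern linear methods with limited information about the encoding. They are not running time lower bounds for algorithms that read a full description of the Hamiltonians. The upper bounds concern $\mathcal F_{\rm tree}$, and say nothing about a VQC whose output is far from this class. The constants are not optimized, and we have not tested the algorithms numerically. We do not claim that the exponent $1/3$ in Theorem 4 is optimal.

## IV. Conclusion

Hiding the spectrum raises the cost of Tree sampling from nearly linear in $d$ to $W^{\Theta(\sqrt{d\log(1/\epsilon)})}$. Single-qubit gates of unknown scale already force this price, and no many-body Hamiltonian of the same bandwidth can raise it. The saving over a full grid comes from weighting frequencies by their redundancy, and it disappears for Distinct sampling.

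## Appendix A: Duality results for Random Fourier Features

*Proof of Lemma 1.* Suppose the distance exceeds $\epsilon$. By separation and (1), there is a unit vector $u\in L^2(\mu)$ with $\langle g,u\rangle>\epsilon+2B\|u\mu\|_p$. Since $\mathbb E\|u\mu\|_{\tilde p}^2=\|u\mu\|_p^2$, Markov's inequality gives $\|u\mu\|_{\tilde p}\le2\|u\mu\|_p$ with probability at least $3/4$. On that event, $\langle g-v,u\rangle>\epsilon$ for all $v\in B\mathcal F_{\tilde p}$. This contradicts the hypothesis. ∎

*Proof of Lemma 2.* The set $\sqrt A\mathcal F_{\tilde p}$ is compact and convex in $C(\mathcal X)$. By Hahn–Banach and (1), its distance from $f$ is the supremum of $\int f\,d\nu-\sqrt A\|\nu\|_{\tilde p}$ over $\nu$ of total variation at most $1$. Each such quantity is at most $\|\nu\|_p-\sqrt A\|\nu\|_{\tilde p}\le\epsilon$. ∎

## Appendix B: Sparse Grid sampling with general Hamiltonians

We prove Theorem 1. Put $\eta=\epsilon^2/2$.

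**Reducing the number of factors.** For $2^{-d}\le\eta\le1/3$, the AND of $d$ bits is approximated within $\eta$ on $\{0,1\}^d$ by a polynomial of degree $O(\sqrt{d\log(1/\eta)})$ [9]. For smaller $\eta$, the exact product satisfies the same degree bound. After symmetrizing, we obtain a symmetric multilinear $P$ of degree $m\le\min(d,C\kappa)$ with
$$\Big|P(u)-\prod_ju_j\Big|\le\eta\qquad\text{on }[0,1]^d. \tag{4}$$
The bound extends from the vertices to the cube because the difference is multilinear.

Write
$$P(u)=\sum_{r\le m}\gamma_r\,\mathbb E_{|U|=r}\prod_{j\in U}u_j,$$
where $U$ is a uniform subset of size $r$. The polynomial $P(z,\dots,z)=\sum_r\gamma_rz^r$ is bounded by $2$ on $[0,1]$. By Bernstein's growth inequality, it is bounded by $2(3+\sqrt{10})^m\le2\cdot7^m$ on $|z|=1$. Cauchy's estimate gives
$$\Gamma:=\sum_r|\gamma_r|\le2(m+1)7^m .$$

**Moving to the integer grid.** Fix a smooth $\chi$ supported in $(-\pi,\pi)$ and equal to $1$ on $[-1,1]$. Expanding $\chi(t)e^{i\omega t}$ in a Fourier series gives, for $|t|\le1$,
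$$e^{i\omega t}=\sum_{n\in\mathbb Z}\hat\chi(n-\omega)e^{int},\qquad|\hat\chi(\xi)|\le C(1+|\xi|)^{-4}.$$
For $|\omega|\le W$ we have $1+|n|/W\le2(1+|n-\omega|)$. The normalizing constant of $g_W$ is at most $2W$. Hence $|\hat\chi(n-\omega)|\le C_1Wg_W(n)$ for an absolute constant $C_1\ge 1$.

Averaging over $\omega$, every $k_j$ has an expansion on $[-1,1]$ with coefficients bounded by $C_1Wg_W(n)$. So does the constant function $1$.

A uniform $U$ of size $r$ can be drawn by choosing a uniform $T$ of size $m$, then a uniform $r$-subset of $T$. Expand $k_j$ for $j\in U$ and the constant $1$ for $j\in T\setminus U$. If $Q$ is the law of one frequency in Algorithm 1, this gives on $[-1,1]^d$
$$P(k_1(t_1),\dots,k_d(t_d))=\sum_{n\in\mathbb Z^d}\beta(n)e^{in\cdot t},\qquad|\beta(n)|\le A\,Q(n), \tag{5}$$
with $A=\Gamma(C_1W)^m=W^{O(\kappa)}$.

**Sampling.** We have $\mathbb E_Q\|\omega\|^2\le CdW^3$. Apply (3) to $Q$ with $\zeta=\eta/A$. Both $d$ and $1/\epsilon$ are $e^{O(\kappa)}$, so $D=W^{O(\kappa)}\log(1/\delta)$ suffices.

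The event in (3) does not involve the encoding. On it, (2), (4) and (5) give, for every $\nu$ of total variation at most $1$,
$$\|\nu\|_{\rm tree}^2\le\eta+\sum_n|\beta(n)||\hat\nu(n)|^2\le\eta+A\|\nu\|_Q^2\le2\eta+A\|\nu\|_{\tilde Q}^2 .$$
Lemma 2 completes the proof. ∎

## Appendix C: Lower bound with scaled Pauli encoding

We prove Theorem 2. We first need a variant of the Newman–Rivlin bound for monomials [18].

**Lemma 3.** *Let $d\ge2$, $4^{-d}\le\epsilon\le1/8$ and $L=\log(1/\epsilon)$. A polynomial $P$ within $8\epsilon/3$ of $h(\rho)=((1+\rho)/2)^d$ on $[0,1]$ has degree $m\ge\sqrt{dL}/51$.*

*Proof.* The function $h$ rises from $1/4$ to $1$ on an interval of length at most $3/d$. So $P$ rises by at least $1/12$ there, and $\max|P'|\ge d/36$. Markov's inequality for derivatives gives $\max|P'|\le 8m^2/3$. Hence $m\ge\sqrt d/10$, which settles the case $L\le26$.

Let $L>26$ and substitute $\rho=(1+\cos\theta)/2$. Then $h=\mathbb Ee^{iS\theta}$, where $S$ is a sum of $d$ independent steps, equal to $\pm1$ with probability $1/8$ each and to $0$ otherwise.

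The de la Vallée Poussin operator has norm at most $3$ on continuous functions and multipliers in $[0,1]$. It fixes frequencies of modulus at most $m$ and removes those of modulus at least $2m$. It fixes $P$, so it changes $h$ by at most $4\cdot8\epsilon/3$. Evaluating this change at $\theta=0$ gives
$$\Pr(|S|\ge2m)<11\epsilon .$$

Set $\lambda=\sqrt{L/(2d)}\le1$ and $Y=\cosh\lambda S$. Then
$$\mathbb EY\ge(1+\lambda^2/8)^d\ge e^{L/18},\qquad \mathbb EY^2\le\mathbb E\cosh2\lambda S\le e^{d\lambda^2}=e^{L/2}.$$
By Paley–Zygmund, $Y\ge\mathbb EY/2$ with probability at least $\sqrt\epsilon/4>11\epsilon$. On that event, $\lambda|S|\ge L/18-\log2\ge L/36$. Therefore $2m>L/(36\lambda)$, which gives the claim. ∎

**The encodings.** Let $s=\lfloor(W/3)^{1/6}\rfloor-1$ and $R=(s+1)^6$. Let $\mathcal P$ be the first $s$ odd primes, all at most $(s+1)^2$. For each pair $\{p,p'\}\subset\mathcal P$, draw an independent uniform integer in $[0,pp'-1]$. Let $\mu_0$ be the law of the sum of these integers. It is supported in $[0,R]$, and its residues modulo the primes of $\mathcal P$ are uniform and pairwise independent.

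For $q\in\mathcal P^d$, encode $x_j$ with $H_j=(\pi R/q_j)Z$. The frequencies are at most $2\pi R/3\le W$. Take $x=n/R$ and $y=a/R$, with $a_j\in\{0,\dots,q_j-1\}$. The targets become
$$f_{q,a}(n)=\prod_j\cos^2\frac{\pi(n_j-a_j)}{q_j}.$$

**Removing the advice.** For suitable $c$ and $W_0$, we have $2^{b+2}\le s^{d/4}$. Draw $q$ uniformly and then $a$ uniformly. Call $(q,a)$ *good* if the method approximates $f_{q,a}$. Fix a seed for which this has probability at least $1/2$.

For at least a quarter of the $q$, at least a quarter of the $a$ are good. Among these $q$, a set $G$ of density at least $s^{-d/4}$ in $\mathcal P^d$ shares the same advice, and hence the same space $V$.

Now let $q$ be uniform on $G$. Choose an inclusion-maximal set $I$, possibly empty, for which some value $q_I^*$ satisfies $\Pr(q_I=q_I^*)\ge s^{-|I|/2}$. This probability is at most $s^{d/4-|I|}$, so $|I|\le d/2$. Condition on $q_I=q_I^*$. By maximality,
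$$\Pr(q_T=v)\le s^{-|T|/2}\qquad\text{for all }T\subset I^c,\ v\in\mathcal P^T. \tag{6}$$

The variable $a_I$ is now independent of the other variables. Fix it so that the probability of a good pair stays at least $1/4$, and restrict all functions to $n_I=a_I$. The factors indexed by $I$ then equal $1$. We continue on the remaining $d'\ge d/2$ coordinates, with inner products taken in $L^2(\mu_0^{d'})$.

**A witness for each target.** Let $m$ be the least degree of a polynomial within $8\epsilon/3$ of $h(\rho)=((1+\rho)/2)^{d'}$. Since $d\ge3$, Lemma 3 applies with $d'$ and gives $m\ge\kappa/73$. By Hahn–Banach, there is a signed measure $\sigma$ on $[0,1]$, of total variation $1$, that annihilates polynomials of degree below $m$ and has $\int h\,d\sigma\ge8\epsilon/3$.

Define
$$e_j=q_j\mathbf 1[n_j\equiv a_j\bmod q_j]-1,\qquad K_\rho=\prod_j(1+\rho e_j),\qquad\Psi_{q,a}=\int K_\rho\,d\sigma(\rho).$$
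Each $K_\rho$ is a probability density, so $\|\Psi_{q,a}\|_1\le1$. The $j$th factor of $f_{q,a}$ has mean $1/2$ and inner product $1/2$ with $e_j$. Thus $\langle K_\rho,f_{q,a}\rangle=h(\rho)$, and $\langle\Psi_{q,a},f_{q,a}\rangle\ge8\epsilon/3$.

For a good pair, the approximant $\tilde f\in V$ therefore satisfies
$$\langle\Psi_{q,a},\tilde f\rangle\ge2\epsilon/3,\qquad\|\tilde f\|_2\le2. \tag{7}$$
So the projection of $\Psi_{q,a}$ on $V$ has norm at least $\epsilon/3$.

**No direction correlates with many witnesses.** Expanding the product gives
$$\Psi_{q,a}=\sum_{|T|\ge m}\sigma_T\,e_T,\qquad e_T=\prod_{j\in T}e_j,\qquad|\sigma_T|\le1 .$$
For $v\in\mathcal P^T$, let $\Pi_{T,v}$ project onto the span of the products $\prod_{j\in T}\varphi_j(n_j\bmod v_j)$, with each $\varphi_j$ of mean zero. These projections are mutually orthogonal. For different $T$ this follows from the zero means, and for different $v$ from pairwise independence.

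For any function $u$, the number $\langle e_T,u\rangle$ is the value of $\Pi_{T,q_T}u$ at the residues $a_T$. For fixed $q$, these functions of $a$ are orthogonal for different $T$. By (6),
$$\mathbb E_{q,a}\langle\Psi_{q,a},u\rangle^2\le\sum_{|T|\ge m}\sum_v\Pr(q_T=v)\,\|\Pi_{T,v}u\|_2^2\le s^{-m/2}\|u\|_2^2 .$$
Summing over an orthonormal basis of $V$ gives
$$Ns^{-m/2}\ge\frac14\Big(\frac\epsilon3\Big)^2\ge\epsilon^4\ge e^{-4\kappa}.$$
Since $m\ge\kappa/73$, taking $W_0$ large yields $N\ge W^{c\kappa}$.

**Mean square error.** When $b=0$, take $q$ uniform and $I=\varnothing$. Give the target $f_{q,a}$ the data distribution $\mu$ with density $\frac12(1+\int K_\rho\,d|\sigma|)$ relative to $\mu_0^d$. This choice does not depend on the seed. An error at most $\epsilon$ in $L^2(\mu)$ gives
$$|\langle\Psi_{q,a},\tilde f-f_{q,a}\rangle|\le2\epsilon,\qquad\|\tilde f\|_2\le1+\sqrt2\,\epsilon.$$
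So (7) holds, and the rest of the proof is unchanged. ∎

**Sufficient advice.** Fix $W$ and $\epsilon$. By Taylor's formula, the first $O(\log d)$ moments of $\omega_j$, each given with $O(\log d)$ bits, determine $k_j$ on $[-1,1]$ within $\epsilon^2/(2d)$. Two encodings with the same rounded moments thus have Tree kernels within $\epsilon^2/2$. The method runs Tree sampling on a fixed representative of the moments it receives. Equation (3) with $\zeta=\epsilon^2/2$ and Lemma 2 then give $N=O(d\log d)$.

## Appendix D: Distinct sampling with Ising encoding

We prove Theorem 3. Let $K$ be a power of two in $[40d,80d]$. On $\log_2K$ qubits, the operator $\hat n=\sum_{i\ge0}2^i(1-Z_i)/2$ has eigenvalues $0,\dots,K-1$. With one more qubit, define the two-body Ising Hamiltonian
$$H=|0\rangle\langle0|\otimes K^{-3}\hat n+|1\rangle\langle1|\otimes(\pi+K^{-2}\hat n).$$

Eigenvalue differences within the two blocks take at most $4K$ values. Differences across blocks take the $2K^2$ distinct values $\pm(\pi+K^{-3}(Ka'-a))$ with $0\le a,a'<K$. These lie within $1/K$ of $\pm\pi$. So $H$ has bandwidth $4$, and its one-dimensional Distinct kernel satisfies
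$$0\le k(1)+1\le \frac4K+\frac1{2K^2}.$$

For $S\subset[d]$, encode the coordinates in $S$ with $H$ and the others with $0$. Let $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$. On $\{0,1\}^d$,
$$|k_{\rm dist}-\chi_S|\le5d/K\le1/8 .$$
This remains true if only one frequency of each pair $\pm\omega$ is kept, as in [1], since that changes the kernel by at most $K^{-2}$.

Fix a seed for which the method succeeds on at least half of the sets $S$. The sum of its spaces over all advice strings has dimension at most $2^bN$. It lies within $1/4$ of at least $2^{d-1}$ of the orthonormal functions $\chi_S$. Summing their squared projections gives $2^bN\ge\frac{15}{16}2^{d-1}$. ∎

## Appendix E: Features adapted to the inputs

We prove Theorem 4. Write $k=k_{\rm tree}$ and $L=\log(dW/\epsilon)$.

By (1), every $f\in\mathcal F_{\rm tree}$ satisfies $|f(x)-f(x')|\le W\|x-x'\|_1$. Rounding with $J=\lceil4dW/\epsilon\rceil$ thus costs at most $\epsilon/4$. We now assume that $\mu$ is supported on this grid.

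**Parameters.** An entry is appended to $\Delta_j$ only when it is unexplained, so the subset sums of $\Delta_j$ are distinct. They are multiples of $1/J$ in an interval of length $|\Delta_j|$. Hence $2^{|\Delta_j|}\le J|\Delta_j|+1$, and every list has length at most some $\ell=O(L)$. Set
$$\eta=\epsilon^2/10,\qquad\beta=\log(1/\eta),\qquad r=\lceil d^{2/3}\rceil,\qquad t=\lceil d\ell/r\rceil .$$
Draw $M=\lceil16/\epsilon^4\rceil$ centers. The pool consists of $t$ batches of $\lceil\eta^{-2}\log(t/\eta^2)\rceil$ inputs each.

**Finding a cell.** Fix a center $y$ and let $E=\{x:k(x-y)>\eta\}$. Start with the cell $\mathcal C$ of the empty sequence. While $\mu(E\setminus\mathcal C)>\eta^2$, extend the sequence by a point of $E\setminus\mathcal C$ taken from the next batch.

Each extension adds at least $r$ entries to the lists, so at most $t$ extensions are possible. The probability that some batch lacks the required point is at most $\eta^2$. Otherwise we obtain a cell of Algorithm 2 with $\mu(E\setminus\mathcal C)\le\eta^2$.

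**Approximating on the cell.** Let
$$\alpha_j(\tau)=1-k_j(\tau)=\tfrac12\mathbb E|1-e^{i\omega_j\tau}|^2 .$$
The function $\sqrt{\alpha_j}$ is even and subadditive. So an explained number $\tau$ satisfies $\alpha_j(\tau)\le\ell\sum_{\tau'\in\Delta_j}\alpha_j(\tau')$. By (2), $\alpha_j\le1$, and every $z\in E$ has $\sum_j\alpha_j(z_j-y_j)\le\beta$. Therefore, for $x\in\mathcal C$,
$$\sum_j\alpha_j(x_j-y_j)\le r+\ell t\beta=:B=O(d^{2/3}L^3).$$

Let $F(x)=\sum_j\min\{\beta,-\log k_j(x_j-y_j)\}$. Then $|k(x-y)-e^{-F(x)}|\le\eta$. Each summand is at most $2\beta\alpha_j(x_j-y_j)$, so $0\le F\le2\beta B$ on $\mathcal C$.

For $U\ge\beta$, the function $e^{-u}$ is approximated within $e^{-\beta}$ on $[0,U]$ by a polynomial of degree $O(\sqrt{U\beta})$ [19]. With $U=2\beta B$, we obtain a polynomial $P$ of degree $m=O(d^{1/3}L^{5/2})$.

Since $F$ is a sum of functions of one coordinate, $\mathbf 1_{\mathcal C}P(F)$ lies in $V$. Its error is at most $2\eta$ on $\mathcal C$, at most $\eta$ outside $E\cup\mathcal C$, and at most $1$ on $E\setminus\mathcal C$. Including the failure probability,
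$$\mathbb E\operatorname{dist}(k(\cdot-y),V)\le\sqrt6\,\eta\le\epsilon^2/4. \tag{8}$$
There are $e^{O(tL)}$ cells, each with at most $(d(J+1))^m$ features. This gives the stated dimension.

**General models.** Let $\mathcal K$ be the integral operator of $k$ on $L^2(\mu)$. By polar decomposition of the map from weights to models, $f=\mathcal K^{1/2}u$ with $\|u\|\le1$. Put $g=(\mathcal K+\epsilon^2/4)^{-1}f$. Then $\|g\|\le1/\epsilon$ and $\|f-\mathcal Kg\|\le\epsilon/4$.

Consider the average $M^{-1}\sum_ig(y^i)k(\cdot-y^i)$ over the centers. Its mean is $\mathcal Kg$, and its expected distance from that mean is at most $\|g\|/\sqrt M\le\epsilon/4$. By (8), its expected distance from $V$ is at most $\|g\|\epsilon^2/4\le\epsilon/4$. These three errors and the rounding error sum to at most $\epsilon$. ∎
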